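# EXACT AUGMENTED LAGRANGIANS WITH n+1 MULTIPLIERS PER CONSTRAINT FOR A CLASS OF GENERALIZED SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth augmented Lagrangian can remove the $r$ coupling constraints of a generalized semi-infinite min-max problem only where all lower-level maximizers share a multiplier. We let the multiplier vary with the index and ask how many coefficients it needs. Suppose that the decision lies in $R^n$, the index set is compact, the lower level is feasible, and the data are smooth and locally definable in an o-minimal structure, for instance real analytic. Perturb the objective by almost any polynomial of degree at most $n+1$ in the index. Then the constant function and almost any $n$ fixed polynomials of degree at most $n$ span enough multipliers for exactness at every decision whose maximizers satisfy the linear independence constraint qualification. The maximizers may be multiple and degenerate, and one penalty parameter serves on each compact set of such decisions. If the index has more than $r$ components, the count $r(n+1)$ is optimal in the worst case within a class of smooth reformulations that use only function values.

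*AMS Mathematics Subject Classification:* 90C34; 90C31; 03C64.

*Key words and phrases:* Generalized semi-infinite min-max programming, augmented Lagrangian functions, multiplier functions, genericity, o-minimal structures

## 1. Introduction

The subject of this paper is the problem

$$(P)\qquad \min_{x\in R^n}\psi(x),\qquad \psi(x)=\sup_{y\in Z(x)}\phi(x,y),$$

where

$$Z(x)=\{y\in Y\mid f(x,y)\le 0\},\qquad Y=\{y\in R^m\mid g(y)\le 0\}.$$

Here $f=(f^1,\dots,f^r)$, $g$ has finitely many components $g^j$, and $n,m,r\ge1$. Vector inequalities are componentwise, and $|\cdot|$ is a Euclidean norm. Let $\hat Y(x)$ be the set of maximizers of $\phi(x,\cdot)$ on $Z(x)$. We call $x$ *regular* if, at every point of $\hat Y(x)$, the $y$-gradients of the active components of $f$ and $g$ are linearly independent (LICQ).

Polak and Royset [15] moved the constraints $f\le0$ into an augmented Lagrangian and treated its multiplier as a further decision variable. This gives a common semi-infinite problem, that is, one with a fixed index set. Zhang, Liu and Wang [18] extended the method to the Lagrangians of [17] and allowed $\hat Y(x)$ to contain several points. Their Condition (B) asks for one multiplier that satisfies second-order sufficient conditions at all of these points. Dolgopolik [3, 4] later reduced the existence of exact multipliers to local conditions, and [4] includes an application to (P).

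All these results use a multiplier that is independent of $y$. Such a multiplier must be a KKT multiplier at every maximizer (see [5]). This is a serious restriction, because a min-max solution can have $n+1$ maximizers with unrelated multipliers. Second-order conditions are a second obstacle. They hold generically for a single tame program [2, 8], and generically for almost every $x$ in a parametric program. However, Jiang, He, Hong and Zhang [12] show that the usual nondegeneracy conditions cannot in general be obtained for every $x$ by a small perturbation.

We therefore ask the following question. *If the multiplier in [18] is a linear combination of fixed functions of $y$, how many functions are needed for exactness at all regular $x$?*

We show that $n+1$ functions suffice when $Y$ is compact, the data are smooth and locally definable, and $\phi$ is perturbed by almost any polynomial in $y$ of degree at most $n+1$ (Theorem 3). The result has the following features.

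1. It needs no uniqueness of maximizers, agreement of multipliers, strict complementarity or second-order condition.
2. The number of functions does not depend on $m$ or on the complexity of the data.
3. The penalty parameter and the coefficients stay bounded on compact sets of regular points, even where maximizers merge or degenerate.
4. For $m\ge r+1$, the total of $r(n+1)$ auxiliary variables cannot be lowered within the class of schemes defined in Section 5 (Theorem 5).

Unlike [18], we need $Y$ to be compact throughout. We also obtain no numerical bound on the penalty parameter.

Multipliers that depend on the primal variable are an old idea. They appear in Fletcher's exact penalty function [9] and in Nie's Lagrange multiplier expressions [14], which are applied to generalized semi-infinite programs in [11]. Those multipliers are computed from derivatives of the data. The exact penalty of [16] uses only function values but is nondifferentiable. We keep the form used in [15, 18], which involves only values of $\phi$ and $f$ and is differentiable for the usual augmenting functions.

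The main new tool is Theorem 2. Under the same assumptions, but with no constraint qualification, it approximates every smooth function on $Z(x)$ by $n+1$ fixed functions, with an error bounded by a multiple of the square root of the optimality gap. The bound is locally uniform in $x$. Its analogue for $n=0$ is the generic quadratic growth known from [2, 8].

Section 2 gives a necessary and sufficient condition for a multiplier function to be exact. Section 3 proves the interpolation theorem, and Section 4 derives the equivalent problem. Section 5 treats sharpness.

## 2. Augmented Lagrangian function with a variable multiplier

As in [17, 18], let $\theta:R\to R$ be convex and $C^2$, with $\theta(0)=\theta'(0)=0$, $\theta''(0)>0$, and $\theta(s)/|s|\to\infty$ as $|s|\to\infty$. For $\lambda\in R^r$ and $c>0$, put

$$\bar\phi(x,\lambda,c,y)=\phi(x,y)-\frac1c\sum_{k=1}^r\min_{\tau\ge cf^k(x,y)}\{\lambda_k\tau+\theta(\tau)\}.$$

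If $\theta''>0$ everywhere, as for $\theta(s)=s^2/2$, and the data are smooth, then $\bar\phi$ has a locally Lipschitz gradient. For a map $\Lambda:Y\to R^r$, with no sign restriction, define

$$\bar\psi(x,\Lambda,c)=\sup_{y\in Y}\bar\phi(x,\Lambda(y),c,y).$$

**Assumption 1.** *The functions $\phi,f,g$ are $C^\infty$, the set $Y$ is compact, and $Z(x)\neq\emptyset$ for all $x$.*

Call $(y,u)\in Y\times R^r$ *admissible* at $x$ if $f(x,y)\le u$. With $\Theta_c(u)=c^{-1}\sum_k\theta(cu_k)$, we have

$$\bar\psi(x,\Lambda,c)=\sup\{\phi(x,y)-\Lambda(y)\cdot u-\Theta_c(u)\mid (y,u)\text{ admissible}\}.\tag{1}$$

Thus $\bar\psi$ is convex in $\Lambda$. Taking $u=0$, as in [18, Theorem 1], gives

$$\bar\psi(x,\Lambda,c)\ge\psi(x).\tag{2}$$

For fixed $c$, we have $\Theta_c(u)=O(|u|^2)$ near $0$. In the other direction, for each $A>0$ and all sufficiently large $c$,

$$\Theta_c(u)\ge A\min\{|u|^2,|u|\}\qquad(u\in R^r).\tag{3}$$

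Indeed, for each $A'$ there is $\kappa>0$ with $\theta(s)\ge\min\{\kappa s^2,A'|s|\}$ for all $s$. Hence $\theta(cs)/c\ge\min\{\kappa cs^2,A'|s|\}$, and we apply this to a component of $u$ of largest modulus.

Write $h(x,y)=\psi(x)-\phi(x,y)$ for the optimality gap. It is nonnegative on $Z(x)$.

**Theorem 1.** *Let Assumption 1 hold and let $x_0$ be regular. There are a closed ball $X_0$ centered at $x_0$ and a $C^\infty$ map $\mu:X_0\times R^m\to R^r$ with the following properties.*

*(i) For every $L>0$ there is $c_L$ such that the following holds. If $x\in X_0$, if $\Lambda$ is $L$-Lipschitz and bounded by $L$ on $Y$, and if*

$$|\Lambda(y)-\mu(x,y)|\le L\sqrt{h(x,y)}\qquad(y\in Z(x)),\tag{4}$$

*then $\bar\psi(x,\Lambda,c)=\psi(x)$ for all $c\ge c_L$.*

*(ii) If $x\in X_0$, $\Lambda$ is Lipschitz on $Y$, and $\bar\psi(x,\Lambda,c)=\psi(x)$ for some $c$, then (4) holds for some $L$.*

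*Proof. Construction of $\mu$.* Let $y^*\in\hat Y(x_0)$, and let $I,J$ index the active components of $f,g$ there. Choose a linear map $l$ such that $H_x(y)=(f^I(x,y),g^J(y),l(y))$ has an invertible $y$-derivative at $(x_0,y^*)$. The implicit function theorem gives a smooth map $\pi(x,y,u)$ near $(x_0,y^*,0)$ with

$$H_x(\pi(x,y,u))=H_x(y)-(u_I,0,0),\qquad \pi(x,y,0)=y.\tag{5}$$

Put $\mu^*(x,y)=-\nabla_u\,\phi(x,\pi(x,y,u))|_{u=0}$.

Restrict $y$ to a small open ball about $y^*$, and let $|x-x_0|,|u|\le\delta\le1$. For small $\delta$, all constraints outside $I,J$ are below $-\delta$ at $\pi(x,y,u)$. By (5) and Taylor's formula, there is a constant $K$ such that:

(a) if $(y,u)$ is admissible, then $\pi(x,y,u)\in Z(x)$;

(b) if $y\in Z(x)$, then $(\pi(x,y,-u),u)$ is admissible;

(c) $|\pi(x,y,u)-y|\le K|u|$ and $|\phi(x,\pi(x,y,u))-\phi(x,y)+\mu^*(x,y)\cdot u|\le K|u|^2$.

Cover $\hat Y(x_0)$ by finitely many such balls $U_i$, with maps $\pi_i,\mu_i$ and common constants $\delta,K$. Choose smooth $\omega_i\ge0$, compactly supported in $U_i$, whose sum is $1$ on an open set $U\supset\hat Y(x_0)$. Set $\mu(x,y)=\sum_i\omega_i(y)\mu_i(x,y)$.

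For $x$ near $x_0$, the point $H_x^{-1}(H_{x_0}(y^*))$ lies in $Z(x)$, and it tends to $y^*$ as $x\to x_0$. So $\psi$ is lower semicontinuous at $x_0$. Consequently, after decreasing $\delta$, there is $\eta>0$ such that

$$h(x,y)\ge\eta\quad\text{if } |x-x_0|\le\delta,\ \ y\in Y\setminus U,\ \ \max_kf^k(x,y)\le\delta.\tag{6}$$

Otherwise compactness would produce a point of $\hat Y(x_0)$ outside $U$. Let $X_0=\{x\mid |x-x_0|\le\delta\}$.

*Proof of (i).* Let $(y,u)$ be admissible and put $\Delta=-h(x,y)-\Lambda(y)\cdot u$. By (1)–(3), it suffices to show that $\Delta\le A\min\{|u|^2,|u|\}$, with $A$ depending only on $L$ and the construction above.

If $|u|>\delta$, this follows from the boundedness of $h$ on $X_0\times Y$. If $|u|\le\delta$ and $y\notin U$, then (6) gives

$$\Delta\le-\eta+L|u|\le L^2|u|^2/(4\eta).$$

Finally, let $|u|\le\delta$ and $y\in U$. Among the points $\pi_i(x,y,u)$ with $\omega_i(y)>0$, let $y'$ have the largest value of $\phi(x,\cdot)$. Then $y'\in Z(x)$ and $|y'-y|\le K|u|$. Averaging (c) gives

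$$\phi(x,y)-\mu(x,y)\cdot u\le\phi(x,y')+K|u|^2.$$

Using (4) at $y'$ and the Lipschitz bounds on $\mu$ and $\Lambda$, we obtain a uniform constant $K_1$ with

$$\Delta\le-h(x,y')+L\sqrt{h(x,y')}\,|u|+K_1|u|^2\le(L^2/4+K_1)|u|^2.$$

*Proof of (ii).* Let $y\in Z(x)\cap U_i$. Insert the admissible pair from (b) into (1). By (c) and the Lipschitz property of $\Lambda$,

$$(\mu_i(x,y)-\Lambda(y))\cdot u\le h(x,y)+K_2|u|^2\qquad(|u|\le\delta),$$

with $K_2$ independent of $y$ and $i$. Enlarge $K_2$ so that $u=(\mu_i(x,y)-\Lambda(y))/(2K_2)$ always has norm at most $\delta$. This choice gives $|\mu_i-\Lambda|^2\le4K_2h$. Averaging proves (4) on $Z(x)\cap U$. On $Z(x)\setminus U$ it follows from (6). □

Differentiating (5) in $u$ shows that $\mu(x_0,y)$ is the KKT multiplier of $f$ at each $y\in\hat Y(x_0)$. Condition (4) can require more than matching these values.

**Example 1.** Let $y=(s,v)$, $Y=[-1,1]^2$, $f=v$, and

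$$\phi=-s^4+x_1s+x_2s^2+(2+s)v.$$

At $x=0$ the only maximizer is $y=0$. Near it we may take $\pi=(s,v-u)$, so that $\mu=2+s$. Then (4) forces $\Lambda(s,0)=2+s+O(s^2)$, and no constant multiplier is exact. This persists when a small cubic polynomial in $y$ is added to $\phi$: for a suitable $x$, the restriction to $v=0$ again has the form $\text{const}-(s-s^*)^4$, and $\partial_s\mu\ne0$.

## 3. Interpolation up to the optimality gap

**Assumption 2.** *The restrictions of $\phi,f,g$ to all closed balls are definable in one o-minimal expansion of the real field.*

Polynomial and real analytic data satisfy this assumption. We use the following standard facts [6, 7].

- Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- A bounded definable function on $(0,1)$ has a limit at $0$.
- A definable subset of $R^N$ has empty interior if and only if its dimension is less than $N$, and if and only if it is a null set. The boundary of a definable set has these properties.
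- If $S$ is definable and nonempty, then $\dim(\bar S\setminus S)<\dim S$.
- For each $k$, a definable map on an open set is $C^k$ off a relatively closed definable set with empty interior.

The first lemma is a version of a standard fact behind o-minimal stratification theory (compare [13]). We include a proof. Let $\Omega\subset R^N$ be a bounded open box. To *shrink* $\Omega\times(0,\varepsilon_0)$ means to pass to a smaller nonempty open box and a smaller positive $\varepsilon_0$.

**Lemma 1.** *Let $F:\Omega\times(0,\varepsilon_0)\to R^l$ be definable, and let $k\ge1$.*

*(i) After shrinking, $F$ is $C^k$. If finitely many definable sets cover the domain, then after shrinking one of them contains it.*

*(ii) If $F$ is bounded, then after shrinking the derivatives of $F(\cdot,\varepsilon)$ of order at most $k$ are bounded uniformly in $\varepsilon$ and converge uniformly as $\varepsilon\to0$.*

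*Proof.* (i) Let $S$ be a definable subset of the domain with empty interior. The set $\bar S\cap(R^N\times\{0\})$ lies in $\bar S\setminus S$, so its dimension is less than $N$. Hence some point of $\Omega\times\{0\}$ is outside $\bar S$, and we can shrink the domain to avoid $S$. Apply this to the set where $F$ is not $C^k$ and to the boundaries of the covering sets. The second assertion then follows from connectedness.

(ii) We may assume that $F$ is $C^{k+2}$. Let $G$ be a derivative of order at most $k$ of a component of $F$, in the variables of $\Omega$, and suppose that $G$ is bounded. By (i), we may assume that each $\partial_i^2G$ has constant sign. Then $G(\cdot,\varepsilon)$ is convex or concave in each coordinate direction. Its first derivatives are therefore bounded on a relatively compact sub-box, uniformly in $\varepsilon$. By induction, all derivatives of order at most $k+1$ are bounded after shrinking. Since $F(\cdot,\varepsilon)$ converges pointwise, the Arzelà–Ascoli theorem gives the claim. □

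Let $\mathcal P_d$ be the space of polynomials in $y$ of degree at most $d$. For a polynomial $a$, put

$$\phi_a(x,y)=\phi(x,y)+a(y),$$

and define $(P_a)$, $\psi_a$, $\bar\phi_a$, $\bar\psi_a$ and $h_a$ accordingly. For an $n$-tuple $w$ of polynomials, write

$$W(y)=(1,w_1(y),\dots,w_n(y))^\top.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $X\subset R^n$ be a closed ball, and let $E$ be a finite-dimensional Euclidean space of polynomials in $y$. For all $(a,w)\in E\times E^n$ outside a definable null set, there is $C$ such that every $x\in X$ has the following property: for each $q\in E$, some $z\in R^{n+1}$ satisfies*

$$|z|\le C|q|,\qquad |q(y)-z\cdot W(y)|\le C|q|\sqrt{h_a(x,y)}\quad(y\in Z(x)).\tag{7}$$

*Proof.* Say that $x$ is *$C$-good* for $p=(a,w)$ if it has the stated property. The set of $p$ for which no $C$ serves for all $x\in X$ is definable. Suppose that it contains a bounded open box $\Omega$. Choose a definable map $\xi:\Omega\times(0,1)\to X$ such that

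$$\xi(p,\varepsilon)\text{ is not }(1/\varepsilon)\text{-good for }p.\tag{8}$$

We shall contradict (8) by varying $p$ along curves on which $\xi$ is constant.

*Step 1. A limiting foliation.* By Lemma 1(i), we may assume that $\xi$ is $C^2$ and that $D_p\xi$ has constant rank $\nu\le n$. Let $\Pi(p,\varepsilon)$ be the orthogonal projector onto $\ker D_p\xi(p,\varepsilon)$, and let

$$V(p,\varepsilon)=\psi_a(\xi(p,\varepsilon)).$$

Both maps are bounded and definable. By Lemma 1(ii), we may assume that their $p$-derivatives up to order two are uniformly bounded and that $\Pi(\cdot,\varepsilon)\to\Pi_0$ in $C^2$. The limit is an orthogonal projector of corank $\nu$.

For constant vectors $e,e'$, the vector fields $\Pi e$ and $\Pi e'$ annihilate $\xi(\cdot,\varepsilon)$, and so does their Lie bracket. Thus

$$(\mathrm{Id}-\Pi)[\Pi e,\Pi e']=0.$$

This identity passes to the limit, so the range of $\Pi_0$ is an involutive distribution. By the Frobenius theorem, on some nonempty open subset of $\Omega$ there is a $C^1$ map $\zeta$ into $R^\nu$ with $\ker D\zeta=\operatorname{range}\Pi_0$.

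*Step 2. Choice of a base point.* Let $\mathrm{pr}:E\times E^n\to E$ be the first projection, and put

$$E_0(p)=\mathrm{pr}(\ker D\zeta(p))=\{\dot a\in E\mid D_a\zeta(p)\dot a\in\operatorname{range}D_w\zeta(p)\}.$$

We claim that some $p^*=(a^*,w^*)$ satisfies

$$E_0(p^*)+\operatorname{span}\{w_1^*,\dots,w_n^*\}=E.\tag{9}$$

Pass to an open set on which $D_w\zeta$ has constant rank $d$. There $E_0(p)$ has codimension at most $\nu-d\le n-d$. The map $G(a,w)=(a,\zeta(a,w))$ has constant rank. After a further restriction, its image is a $C^1$ manifold whose tangent space at $G(p)$ is the range of $DG(p)$. Since

$$E_0(p)=\{\dot a\mid(\dot a,0)\in\operatorname{range}DG(p)\},$$

the space $E_0(p)$ is constant on each fiber of $G$.

Take a nonempty fiber $\{a^*\}\times\Phi$. Then $\Phi$ is a $C^1$ submanifold of $E^n$ of codimension $d$. Let $k\le n-d$ be the codimension of the corresponding space $E_0$. If $k=0$, the claim is clear. Otherwise, the tuples $w$ that fail to span $E/E_0$ form the preimage, under a linear surjection, of the $k\times n$ matrices of rank less than $k$. This is a finite union of manifolds of codimension at least $n-k+1\ge d+1$. It cannot contain $\Phi$, which proves (9).

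*Step 3. The estimate.* In this step, constants do not depend on $\varepsilon$, $q$ or $y$. By (9), the linear maps

$$(e,z_1,\dots,z_n)\mapsto \mathrm{pr}\,\Pi(p^*,\varepsilon)e+\sum_{i=1}^nz_iw_i^*$$

converge to a surjection onto $E$. For small $\varepsilon$ they therefore have uniformly bounded right inverses. Given $q\in E$ with $|q|=1$, choose a preimage $(e,z_1,\dots,z_n)$ of norm at most $C_1$.

Let $p(t)=(a(t),w(t))$ solve

$$\dot p=\Pi(p,\varepsilon)e,\qquad p(0)=p^*.$$

The solution stays in $\Omega$ on an interval $[-t_0,t_0]$ independent of $\varepsilon$ and $q$, and $\dot p,\ddot p$ are uniformly bounded. Moreover, $x=\xi(p(t),\varepsilon)$ does not depend on $t$. Hence, for $y\in Z(x)$,

$$\gamma(t):=V(p(t),\varepsilon)-\phi(x,y)-a(t)(y)=h_{a(t)}(x,y)\ge0.$$

We have $\gamma(0)\le C_2$ and $|\gamma''|\le C_2$ for a uniform $C_2>0$. We now use the argument of Glaeser's inequality [10]. Taylor's formula at $\pm t$ gives

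$$|\gamma'(0)|\le\gamma(0)/t+C_2t/2\qquad(0<t\le t_0).$$

Take $t=t_0\sqrt{\gamma(0)/C_2}$, or let $t\to0$ if $\gamma(0)=0$. It follows that $|\gamma'(0)|\le C_3\sqrt{h_{a^*}(x,y)}$.

The number $z_0=D_pV(p^*,\varepsilon)\dot p(0)$ is uniformly bounded and independent of $y$. Since $\dot a(0)=q-\sum_iz_iw_i^*$, we have

$$\gamma'(0)=z_0+\sum_{i=1}^nz_iw_i^*(y)-q(y).$$

Thus $\xi(p^*,\varepsilon)$ is $C$-good for $p^*$, with one $C$ for all small $\varepsilon$. This contradicts (8). □

We next pass from polynomials to smooth functions. Fix $\beta\ge1$ with $|y|\le\beta$ on $Y$. Let $\|F\|$ denote the $C^{mn+1}$ norm on $[-\beta,\beta]^m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a null set $\mathcal N\subset\mathcal P_{n+1}\times(\mathcal P_n)^n$ with the following property. For each $(a,w)\notin\mathcal N$ and each compact $X\subset R^n$ there is $C$ such that, for all $x\in X$ and $F\in C^\infty(R^m)$, some $z\in R^{n+1}$ satisfies*

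$$|z|\le C\|F\|,\qquad |F(y)-z\cdot W(y)|\le C\|F\|\sqrt{h_a(x,y)}\quad(y\in Z(x)).$$

*Proof.* By a countable exhaustion, it suffices to treat one closed ball $X$. Almost every $(a,w)$ has the following two properties.

(A) The conclusion of Lemma 2 holds for $E=\mathcal P_{n+1}$ at $(a,w')$, for some $w'\in E^n$.

(B) The estimate (7) can be met at $(a,w)$ for all $q\in\mathcal P_n$, with one $C$ for all $x\in X$.

Property (A) follows from Lemma 2 and Fubini's theorem. For (B), fix the homogeneous part $a''$ of $a$ of degree $n+1$, and apply Lemma 2 to $\phi+a''$ with $E=\mathcal P_n$. The set where (B) fails is definable and has null slices, so it is null.

Fix such a pair $(a,w)$. Let $x\in X$ and $\|F\|\le1$. Below, all bounds are independent of $x$ and $F$. We write $F_1\equiv F_2$ if $|F_1-F_2|\le C\sqrt{h_a(x,\cdot)}$ on $Z(x)$ for such a uniform $C$.

*Step 1. For each unit vector $\ell$ there is a monic polynomial $\chi_\ell$ of degree $n+1$, with all roots in $[-\beta,\beta]$, such that $\chi_\ell(\ell\cdot y)\equiv0$.*

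Apply (A) to $(\ell\cdot y)^j$ for $j=0,\dots,n+1$. The resulting $n+2$ vectors $z\in R^{n+1}$ are linearly dependent. Hence $q(\ell\cdot y)\equiv0$ for a univariate polynomial $q$ whose coefficients have absolute values summing to $1$.

Factor $q(s)=b\prod_{j=1}^d(s-\alpha_j)$ over the complex numbers, where $0\le d\le n+1$. Then $1\le|b|\prod_j(1+|\alpha_j|)$. Let $s_j$ be the point of $[-\beta,\beta]$ nearest to $\alpha_j$. For $s\in[-\beta,\beta]$,

$$(1+|\alpha_j|)\,|s-s_j|\le(4\beta+2)\,|s-\alpha_j|.$$

If $|\alpha_j|\le2\beta+1$, this follows from $|s-s_j|\le|s-\alpha_j|$. Otherwise it follows from $|s-s_j|\le2\beta$ and $|s-\alpha_j|\ge(1+|\alpha_j|)/2$. Therefore

$$\chi_\ell(s)=s^{n+1-d}\prod_{j=1}^d(s-s_j)$$

satisfies $|\chi_\ell|\le(4\beta+2)^{n+1}|q|$ on $[-\beta,\beta]$, as required. The polynomial $\chi_\ell$ depends on $x$, but its coefficients are bounded.

*Step 2. Reduction to a polynomial.* Let $\chi_i$ correspond to the $i$th coordinate vector. Let $T_i$ be Hermite interpolation in the variable $y_i$ at the roots of $\chi_i$, counted with multiplicity.

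A divided difference of order $j$ is bounded by the supremum of the $j$th derivative, whatever the spacing of the nodes. Newton's formula thus shows that $Q=T_m\cdots T_1F$ is a polynomial of degree at most $mn$ with bounded coefficients. It also shows that

$$\partial_i^{n+1}T_{i-1}\cdots T_1F=T_{i-1}\cdots T_1\partial_i^{n+1}F$$

is bounded on the cube. By the interpolation remainder formula,

$$|F-Q|\le\sum_{i=1}^m|(\mathrm{Id}-T_i)T_{i-1}\cdots T_1F|\le C\sum_{i=1}^m|\chi_i(y_i)|$$

on the cube. Hence $F\equiv Q$.

*Step 3. Reduction of the degree.* Fix finitely many unit vectors $\ell_j$ such that the powers $(\ell_j\cdot y)^{n+1}$ span the forms of degree $n+1$. Suppose that $Q$ has degree $k\ge n+1$. Its leading form can be written as $\sum_jb_j(y)(\ell_j\cdot y)^{n+1}$, where the $b_j$ are forms of degree $k-n-1$ with bounded coefficients. By Step 1,

$$Q\equiv Q-\sum_jb_j(y)\chi_{\ell_j}(\ell_j\cdot y).$$

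The right side has smaller degree and bounded coefficients. After at most $mn$ repetitions, we have $F\equiv Q'$ for some $Q'\in\mathcal P_n$ with bounded coefficients. Applying (B) to $Q'$ proves the theorem. □

## 4. Equivalent problem

We now take $\Lambda(y)=MW(y)$, where $M$ is an $r\times(n+1)$ matrix. For fixed $c$, this gives the common semi-infinite min-max problem

$$(P'_{a,c})\qquad\min_{(x,M)}\bar\psi_a(x,MW,c)=\min_{(x,M)}\ \max_{y\in Y}\ \bar\phi_a(x,MW(y),c,y).$$

Its objective is convex in $M$. The multipliers of [18] correspond to matrices whose last $n$ columns vanish. Our main result is the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $(a,w)$ lie outside the null set $\mathcal N$ of Theorem 2. Let $X$ be a compact set of points that are regular for $(P_a)$. Then there are $b,c^*>0$ such that*

$$\psi_a(x)=\min_{|M|\le b}\bar\psi_a(x,MW,c)\tag{10}$$

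*for all $x$ in a neighborhood of $X$ and all $c\ge c^*$.*

*Proof.* Let $x_0\in X$, and take $X_0$ and $\mu$ from Theorem 1 for $(P_a)$. The components of $\mu(x,\cdot)$ have bounded norms $\|\cdot\|$ for $x\in X_0$. Apply Theorem 2 to each component, and use the resulting vectors $z$ as the rows of a matrix $M_x$.

These matrices are bounded. Hence $\Lambda=M_xW$ satisfies all hypotheses of Theorem 1(i), with one $L$ for all $x\in X_0$. Together with (2), this gives (10) on $X_0$. The interiors of finitely many such balls cover $X$, and we take the largest of their constants. □

The set $\mathcal N$ does not depend on $\theta$. By Fubini's theorem, almost every $w$ works for almost every $a$, so $w$ can be chosen before the perturbation. The choice of $w$ can also be avoided at the cost of more variables: for almost every $a$, the full space of polynomial multipliers of degree at most $n$ suffices.

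The next theorem compares solutions. As in [18, Theorem 4], local minimality for the transformed problem is local in $x$ and global in the multiplier variables.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $(a,w)\notin\mathcal N$.*

*(i) Let $\hat x$ be regular for $(P_a)$. For all sufficiently small balls $B$ about $\hat x$ and all sufficiently large $c$, the point $\hat x$ minimizes $\psi_a$ on $B$ if and only if some $(\hat x,\hat M)$ minimizes the objective of $(P'_{a,c})$ on $B\times R^{r\times(n+1)}$.*

*(ii) Suppose that the set $S$ of global minimizers of $(P_a)$ is nonempty and compact and consists of regular points. For all sufficiently large $c$, the two problems have the same optimal value, and the solution set of $(P'_{a,c})$ projects onto $S$.*

*Proof.* By (2) and Theorem 3, minimizing the objective over $M$ gives $\psi_a(x)$ for all $x$ near $\hat x$, and the minimum is attained. This proves (i).

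For (ii), Theorem 3 with $X=S$ shows that the value $\min\psi_a$ is attained above each point of $S$. By (2), the objective is never smaller than this value, and it is strictly larger when $x\notin S$. □

## 5. The number of multipliers and the role of the assumptions

A *scheme with $N$ auxiliary variables* is a function $\mathcal L(z,x,y,t,u)$ on $O\times R^n\times R^m\times R\times R^r$, where $O\subset R^N$ is open, that has a locally Lipschitz gradient and satisfies

$$\mathcal L(z,x,y,t,u)\ge t\quad\text{whenever }u\le0.\tag{11}$$

It replaces $\psi_a(x)$ by the upper bound

$$\Psi_a(x,z)=\max_{y\in Y}\mathcal L(z,x,y,\phi_a(x,y),f(x,y)).$$

If $\theta''>0$ everywhere, then for fixed $w$ and $c$ the problem $(P'_{a,c})$ comes from a scheme with $N=r(n+1)$. The definition also allows nonlinear families of multipliers and many other smooth penalty terms.

**Theorem 5.** *Let $m\ge r+1$. There are real analytic data satisfying Assumption 1, with LICQ at every feasible point, and a neighborhood $\mathcal U$ of $0$ in $\mathcal P_{n+1}$, with the following properties. For every $a\in\mathcal U$, problem $(P_a)$ has a unique global minimizer. For every scheme with $N<r(n+1)$, almost every $a\in\mathcal U$ satisfies*

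$$\Psi_a(x,z)>\min\psi_a\qquad\text{for all }(x,z).\tag{12}$$

*Proof.* Write $y=(s,v)\in R^{m-r}\times R^r$. Let $Y=[-n-1,n+1]^m$, described by its $2m$ affine inequalities. Put $s^{(i)}=(i,0,\dots,0)$ for $i=0,\dots,n$. Choose a polynomial map $b:R^{m-r}\to R^n$ such that the $b(s^{(i)})$ are the vertices of a simplex with $0$ in its interior. Define

$$f^k=v_k-\sin x_1,\qquad \phi=-\prod_{i=0}^n|s-s^{(i)}|^2+x\cdot b(s)+\sum_{k=1}^rf^k.$$

Assumption 1 holds, and LICQ holds at every feasible point. There is $\kappa>0$ with $\max_i x\cdot b(s^{(i)})\ge2\kappa|x|$ for all $x$.

*The minimizer.* For small $a$, the function $\phi_a$ is strictly increasing in each $v_k$ on $Y$, so all maximizers satisfy $f=0$. At $(x,a)=(0,0)$, the restriction to $f=0$ has exactly the maximizers $s^{(i)}$, and they are nondegenerate. By compactness and the implicit function theorem, for $(x,a)$ near $(0,0)$,

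$$\psi_a(x)=\max_i\sigma_i(x,a),$$

where $\sigma_i$ is the value of the restriction at its unique critical point near $s^{(i)}$. The functions $\sigma_i$ are smooth, and $\nabla_x\sigma_i(0,0)=b(s^{(i)})$.

The equations $\sigma_0=\dots=\sigma_n$ therefore have a locally unique smooth solution $\hat x(a)$, with $\hat x(0)=0$. On a fixed small ball about $0$, and for small $a$,

$$\psi_a(x)\ge\psi_a(\hat x(a))+\kappa|x-\hat x(a)|.$$

Outside this ball we use $\psi_a(x)\ge2\kappa|x|-\max_Y|a|$. It follows that $\hat x=\hat x(a)$ is the unique global minimizer for small $a$. Its lower-level maximizers $y^{(0)},\dots,y^{(n)}$ depend smoothly on $a$, are interior to $Y$, and have distinct first coordinates. Put $\lambda^{(i)}(a)=\nabla_v\phi_a(\hat x,y^{(i)})$.

*A necessary condition.* Suppose that (12) fails. Then $\Psi_a(\hat x,z)=\psi_a(\hat x)=:\hat t$ for some $z$. By (11), each $y^{(i)}$ attains the maximum defining $\Psi_a(\hat x,z)$. Also, the nonnegative function $(y,t)\mapsto\mathcal L(z,\hat x,y,t,0)-t$ vanishes at $(y^{(i)},\hat t)$. Hence $\nabla_y\mathcal L=0$ and $\partial_t\mathcal L=1$ there. Stationarity of the maximum with respect to $v$ now gives

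$$\lambda^{(i)}(a)=-\nabla_u\mathcal L(z,\hat x,y^{(i)},\hat t,0),\qquad i=0,\dots,n.\tag{13}$$

*Counting dimensions.* Let $q$ range over the $r$-tuples of univariate polynomials of degree at most $n$. Let $E_1$ be a complement in $\mathcal P_{n+1}$ of the space of polynomials $v\cdot q(s_1)$. For $a_0\in E_1$, put

$$a=a_0+\sum_{k=1}^r\big(v_k-\sin\hat x_1(a_0)\big)q_k(s_1).$$

The map $(a_0,q)\mapsto a$ is a local diffeomorphism at the origin. Let $\mathcal U$ be the image of a small open product neighborhood.

Fix $a_0$. The added sum vanishes where $f(\hat x(a_0),\cdot)=0$. By local uniqueness, $\hat x$, $\hat t$ and the $y^{(i)}$ do not depend on $q$, whereas

$$\lambda^{(i)}(a)=\lambda^{(i)}(a_0)+q(y_1^{(i)}).$$

Thus the left sides of (13) define an affine bijection from the space of $q$ onto $R^{r(n+1)}$. The right sides define a locally Lipschitz map of $z\in O\subset R^N$, whose image is null. So (13) is solvable only for a null set of $q$.

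The set of $a\in\mathcal U$ for which (13) is solvable is $\sigma$-compact, hence measurable. By Fubini's theorem it is null. □

The conclusion extends to any countable family of schemes with fewer than $r(n+1)$ variables. By Theorem 3, a countable family with exactly $r(n+1)$ variables succeeds for almost every $a\in\mathcal U$: take $\theta(s)=s^2/2$, fix a suitable $w$, and let $c$ run through the positive integers.

We close with two examples on the hypotheses of Theorem 3.

**Example 2 (perturbations of degree $n$ do not suffice).** Take $Y$ and $f$ as in Example 1, and let

$$\phi=\sum_{i=1}^nx_is^i+e^sv.$$

For every small $a\in\mathcal P_n$ there is an $x$ for which $\phi_a(x,s,0)$ is constant in $s$. This $x$ is regular, and all points $(s,0)\in Y$ are maximizers. By Theorem 1(ii), an exact Lipschitz multiplier satisfies $\Lambda(s,0)=e^s+\partial_va(s,0)$. It cannot be a polynomial of any degree.

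**Example 3 (LICQ cannot be weakened to the Mangasarian–Fromovitz condition).** We adapt the type of degeneracy studied by Anitescu [1]. Let $n=2$, $y=(s,t)\in R^2\times R$, and $Y=[-1,1]^3$. Let $e_1,e_2,e_3$ be the unit vectors at angles $0,\pi/3,2\pi/3$. Put

$$q_k(s)=(e_k\cdot s)^2-\tfrac23|s|^2,\qquad f^k=q_k(s)-t,\qquad\phi=x\cdot s-t.$$

Feasible points satisfy $t\ge|s|^2/12$. For every small $a\in\mathcal P_3$ and $x=-\nabla_sa(0)$, the origin is therefore the unique maximizer. The Mangasarian–Fromovitz condition holds there, with direction $(0,0,1)$.

Suppose that a continuous $\Lambda$ is exact at this $x$ for some $c$. Taking $u=f(x,y)$ in (1) gives

$$\phi_a(x,y)-a(0)-\Lambda(y)\cdot f(x,y)\le K|f(x,y)|^2$$

near the origin. Setting $s=0$ and letting $t\to0$ from both sides yields $\sum_k\Lambda_k(0)=1-\partial_ta(0)$. Setting $t=0$ and letting $s\to0$ shows that the quadratic form

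$$\tfrac12s^\top\nabla^2_{ss}a(0)s-\sum_k\Lambda_k(0)q_k(s)$$

is negative semidefinite. Its trace is $\tfrac12\operatorname{tr}\nabla^2_{ss}a(0)+\tfrac13(1-\partial_ta(0))$, which is positive for small $a$. Hence no continuous multiplier function is exact at $x$.
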